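# Projections on sets of signed measures and the power of similar tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best exponential rate of the type II error of exactly similar tests, for an arbitrary null hypothesis on an arbitrary measurable space and a simple alternative $P$. The rate is the minimum of an explicit extension of the Kullback–Leibler divergence over a set of complex measures, and this minimum is attained. For hypotheses defined by bounded linear constraints, it is given by the power divergence projections of $P$ on the set of all *signed* measures satisfying the constraints. It can be an arbitrarily small fraction of the Chernoff–Stein rate. For these hypotheses, and for all hypotheses on a finite space, we also obtain the whole trade-off between the two error exponents.

*Key words:* Minimum Divergences; Signed Measures; Similar Tests; Stein's Lemma; Moment Conditions; Gelfand Spectrum.

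## 1. Introduction and notation

Let $P$ be a probability measure (p.m.) on a measurable space $(\mathcal X,\mathcal B)$, and let $\mathcal M^1$ be the set of all p.m.'s. For a signed or complex measure $Q$, we write $|Q|$ for its variation, $\|Q\|:=|Q|(\mathcal X)$, and $Q^n$ for its $n$-fold product. The norm of $L_\gamma(\mathcal X,P)$ is $\|\cdot\|_\gamma$. The divergence between a set and $P$ is the infimum over that set, and a measure attaining it is a projection.

Given $g=(g_1,\dots,g_l)^T$, Broniatowski and Keziou (2006) studied existence, characterization and duality for the $\phi$-projections of $P$ on
$$M_g:=\Big\{Q\text{ signed}:\ Q\ll P,\ Q(\mathcal X)=1,\ \int g\,dQ=0\Big\}.$$
Léonard (2010) and Csiszár and Matúš (2012) carried the convex analysis of such problems much further. The statistical hypothesis behind $M_g$ is
$$\Omega_g:=\Big\{Q\in\mathcal M^1:\ \int g\,dQ=0\Big\}.$$
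Projections on $\Omega_g$ have a statistical meaning. For bounded $g$, the Kullback–Leibler divergence $KL(\Omega_g,P)$ is the best exponent of the type II error among tests of level *at most* $\alpha$; for this circle of results see Chernoff (1956), Hoeffding (1965), Csiszár (1984) and Kitamura (2001). Broniatowski and Keziou admitted signed measures for another reason: the projection becomes easier to describe and to use. We show that signed projections also have a statistical meaning. They govern the tests of level *exactly* $\alpha$.

**Definition 1.1.** Let $\Omega$ be a nonempty set of signed measures of total mass one, for instance a set of p.m.'s. A test is a measurable function $f:\mathcal X^n\to[0,1]$, the probability of accepting $\Omega$. It is *similar* of level $\alpha$ if $\int f\,dQ^n=1-\alpha$ for all $Q\in\Omega$. We set
$$\beta_n(\alpha):=\inf\Big\{\int f\,dP^n:\ f\text{ is similar of level }\alpha\Big\}.$$

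Similar tests go back to Neyman and Pearson (1933). Lehmann and Scheffé (1950) described them when $\Omega$ has a boundedly complete sufficient statistic. Linnik (1968) studied incomplete exponential families through ideals of holomorphic functions. Hoeffding (1977) described the unbiased estimators of zero for $\Omega_g$, and showed that only trivial similar tests exist when every nonzero combination of the $g_i$ is unbounded. Zhang, Ramdas and Wang (2024) characterized the existence of nontrivial exact p-values, for polytopes of p.m.'s, through the linear span of the null. To our knowledge, the rate of decay of $\beta_n(\alpha)$ has not been determined, even for a hypothesis on the mean of a variable with three values.

Two notions are needed to state the answer.

**Definition 1.2.** Let $I_n$ be the space of bounded measurable $f:\mathcal X^n\to\mathbb C$ such that $\int f\,dQ^n=0$ for all $Q\in\Omega$. The *hull* $\widehat\Omega$ is the set of complex measures $Q$ of total mass one such that $\int f\,dQ^n=0$ for all $n$ and all $f\in I_n$.

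On a finite space, $\widehat\Omega$ is the complex Zariski closure of $\Omega$.

**Definition 1.3.** For a complex measure $Q$ of total mass one and $1<\gamma\le\infty$, let
$$D_\gamma(Q,P):=\frac{\gamma}{\gamma-1}\log\Big\|\frac{dQ}{dP}\Big\|_\gamma .$$
The factor is $1$ for $\gamma=\infty$, and $D_\gamma(Q,P):=+\infty$ unless $Q\ll P$. Put
$$K(Q,P):=\begin{cases}KL(Q,P)&\text{if }Q\in\mathcal M^1,\\ \inf_{1<\gamma\le\infty}D_\gamma(Q,P)&\text{otherwise.}\end{cases}$$

Our main result, Theorem 4.1, is that for all $\Omega$, $P$ and $0<\alpha<1$,
$$\lim_{n\to\infty}-\frac1n\log\beta_n(\alpha)=K(\widehat\Omega,P).$$
No convexity, domination or regularity is assumed. For $\Omega_g$, with bounded $g$ and the usual constraint qualification, this becomes (Theorem 5.1)
$$\lim_{n\to\infty}\beta_n(\alpha)^{1/n}=e^{-K(M_g,P)}=\sup_{\nu\ge1}\ \inf_{\lambda\in\mathbb R^l}\int|1+\lambda^Tg|^\nu\,dP .$$
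The classical counterpart of the last expression is $\inf_\lambda\int e^{\lambda^Tg}\,dP$. Theorem 5.4 treats exponentially small levels.

The lower bound on $\beta_n(\alpha)$ is essentially Hölder's inequality. The difficulty is to find tests that satisfy infinitely many equations exactly, take values in $[0,1]$, and attain the rate. We start from an approximately similar test and correct it, estimating the correction on the spectrum of a commutative Banach algebra. The resulting tests are randomized and depend on $P$, and the proof gives no formula for them.

Several ingredients have precedents. Rényi divergences of signed measures appear in Koukoulekidis and Jennings (2022) and Upadhyaya et al. (2025). For p.m.'s, Mu, Pomatto, Strack and Tamuz (2021) showed that Rényi divergences govern the comparison of dichotomies in large samples. Describing tensor powers through a spectrum is in the spirit of Strassen (1988). Extension of polynomials from a subvariety with subexponential loss is a known device in complex geometry (Bost, 2004). The role of the strict inequality $|F(z)|<F(|z|)$ in positivity problems is familiar from De Angelis (1994).

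The paper is organized as follows. Section 2 gives the properties of $K$. Section 3 proves the existence of $K$-projections on $\widehat\Omega$. Section 4 proves the main theorem. Section 5 deals with linear constraints and small levels.

## 2. The divergence $K$ on signed and complex measures

A complex measure $Q$ of total mass one has $\|Q\|\ge1$, with equality only for p.m.'s. Since $D_\gamma\ge KL$ on p.m.'s,
$$D_\gamma(Q,P)\ \ge\ \frac{\gamma}{\gamma-1}\log\|Q\|+KL\Big(\frac{|Q|}{\|Q\|},P\Big).\tag{2.1}$$
Hence $K(Q,P)\ge\log\|Q\|+KL(|Q|/\|Q\|,P)$, and $K(Q,P)=0$ only for $Q=P$. We always have $K\le\inf_\gamma D_\gamma$, with equality on finite spaces. By Fubini's theorem and Jensen's inequality,
$$K(Q^n,P^n)=nK(Q,P),\qquad K(QT,PT)\le K(Q,P)\tag{2.2}$$
for every Markov kernel $T$.

Let $\Delta$ be the simplex of probability vectors in $\mathbb R^s$. For $t\in\Delta$ and any nonnegative vector $w$, write $KL(t,w):=\sum_i t_i\log(t_i/w_i)$. This may be negative, since $w$ is not normalized.

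**Definition 2.1.** Let $D,r\ge0$, $p\in\Delta$, and $v\in\mathbb C^s$ with $\sum_i v_i=1$. The pair $(v,p)$ is *$(D,r)$-confusable* if at least one of the following holds:

- (i) $K(v,p)\le D$;
- (ii) $v\in\Delta$, and some $t\in\Delta$ satisfies $KL(t,p)\le D$ and $KL(t,v)\le r$.

For $r=0$, this reduces to (i).

**Lemma 2.2.**

1. *The $(D,r)$-confusable pairs form a closed set.*
2. *If $(v,p)$ is $(D,r)$-confusable, so is $(vT,pT)$ for every stochastic matrix $T$.*
3. *If the pair of product measures $(v^m,p^m)$ is $(mD,mr)$-confusable, then $(v,p)$ is $(D,r)$-confusable.*

**Proof of Lemma 2.2.** (1) Condition (ii) is closed because $\Delta$ is compact and $KL$ is lower semi-continuous (l.s.c.). For (i), let $(v_j,p_j)\to(v,p)$ with $D_{\gamma_j}(v_j,p_j)\le D+o(1)$. If $v\in\Delta$, then (2.1) gives $KL(v,p)\le D$. Otherwise $\|v\|>1$, and (2.1) keeps $\gamma_j$ away from $1$. Along a subsequence, $\gamma_j\to\gamma\in(1,\infty]$. Since $D_\gamma(v,p)$ is jointly l.s.c. in $(\gamma,v,p)$, we get $D_\gamma(v,p)\le D$.

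(2) Use (2.2) for (i), and the vector $tT$ for (ii).

(3) Use (2.2) for (i). For (ii), $v$ is a marginal of $v^m$, so $v\in\Delta$. The average of the $m$ marginals of $t$ then works, by superadditivity and convexity of $KL$. ∎

**Lemma 2.3.** *Let $p\in\Delta$ have positive coordinates, and let $w\in\mathbb C^s$ satisfy $\sum_i w_i=1$ and $K(w,p)\ge D$. Then some $t\in\Delta$ satisfies*
$$KL(t,|w|)+\big(D-KL(t,p)\big)_+\le0 .$$

**Proof of Lemma 2.3.** For $t\in\Delta$ carried by the support of $w$, and $0\le\theta\le1$, put
$$\Phi(t,\theta):=KL(t,|w|)+\theta\big(D-KL(t,p)\big)=(1-\theta)KL(t,|w|)+\theta\Big(D-\sum_i t_i\log\frac{|w_i|}{p_i}\Big).$$
This function is continuous, convex in $t$ and affine in $\theta$. By Gibbs' variational formula, its minimum in $t$ is $-\log\|w\|$ for $\theta=0$, and $\theta\big(D-D_{1/(1-\theta)}(w,p)\big)$ for $\theta>0$. All these values are nonpositive. The minimax theorem gives $t$ with $\max_\theta\Phi(t,\theta)\le0$. ∎

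Partitions are always finite and measurable, with nonempty cells. We write $\mu_\pi$ for the vector of values of a set function $\mu$ on the cells of $\pi$.

**Lemma 2.4.** *Let $\mu$ be a finitely additive complex set function on $\mathcal B$ with $\mu(\mathcal X)=1$. If $K(\mu_\pi,P_\pi)\le D<\infty$ for all partitions $\pi$, then $\mu$ is a complex measure, $\mu\ll P$, and $K(\mu,P)\le D$.*

**Proof of Lemma 2.4.** Suppose first that $\mu\ge0$. Two-cell partitions give $\mu(B)\log(1/P(B))\le D+\log2$. Thus $\mu(B)\to0$ as $P(B)\to0$, so $\mu$ is countably additive and $\mu\ll P$. Moreover $KL(\mu,P)=\sup_\pi KL(\mu_\pi,P_\pi)\le D$.

Otherwise $\|\mu_{\pi_0}\|>1$ for some $\pi_0$. By (2.1), there is $\gamma_0>1$ such that $D_\gamma(\mu_\pi,P_\pi)>D+1$ whenever $\gamma<\gamma_0$ and $\pi$ refines $\pi_0$. For these $\pi$, the sets
$$\{\gamma\in[\gamma_0,\infty]:\ D_\gamma(\mu_\pi,P_\pi)\le D\}$$
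are nonempty and compact, and they decrease under refinement. Let $\gamma$ belong to all of them. Then $|\mu(B)|\le(e^DP(B))^{1-1/\gamma}$ for all $B$, so again $\mu$ is countably additive and $\mu\ll P$. Finally, $D_\gamma(\mu,P)=\sup_\pi D_\gamma(\mu_\pi,P_\pi)\le D$. ∎

## 3. Existence of $K$-projections on the hull

For $M\ge1$, let $\mathcal C_M$ be the set of sequences $\chi=(\chi_n)_{n\ge1}$, where $\chi_n$ is a linear functional on the bounded measurable complex functions on $\mathcal X^n$, such that
$$\chi_n(1)=1,\qquad \chi_{n+m}(f\otimes h)=\chi_n(f)\chi_m(h),\qquad \chi_n|_{I_n}=0,\qquad|\chi_n(f)|\le M^n\sup|f| .$$
By Tychonoff's theorem, $\mathcal C_M$ is compact for pointwise convergence. For a partition $\pi=\{B_1,\dots,B_s\}$ of $\mathcal X^N$, write $\chi_\pi:=(\chi_N(\mathbf 1_{B_i}))_i$ and $P_\pi:=(P^N(B_i))_i$.

**Lemma 3.1.** *If some $\chi\in\mathcal C_M$ satisfies $K(\chi_\pi,P_\pi)\le ND$ for all $N$ and all partitions $\pi$ of $\mathcal X^N$, then some $Q\in\widehat\Omega$ satisfies $K(Q,P)\le D$.*

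**Proof of Lemma 3.1.** By Lemma 2.4, $B\mapsto\chi_n(\mathbf 1_B)$ is a complex measure for each $n$. Since $\chi_n$ is bounded, it is integration against this measure. Let $Q$ be the measure obtained for $n=1$; then $K(Q,P)\le D$. The $n$-th measure agrees with $Q^n$ on rectangles, hence everywhere. As $\chi_n$ vanishes on $I_n$, we have $Q\in\widehat\Omega$. ∎

**Theorem 3.2.** *If $K(\widehat\Omega,P)$ is finite, there exists a $K$-projection of $P$ on $\widehat\Omega$. In particular, $K(\widehat\Omega,P)=0$ if and only if $P\in\widehat\Omega$.*

**Proof of Theorem 3.2.** Put $D_0:=K(\widehat\Omega,P)$ and $M:=e^{D_0+1}$. For $D_0<D<D_0+1$, let $F_D$ be the set of $\chi\in\mathcal C_M$ satisfying the hypothesis of Lemma 3.1. It is closed by Lemma 2.2. It is nonempty, because any $Q\in\widehat\Omega$ with $K(Q,P)\le D$ gives an element $(Q^n)_n$ of $F_D$, by (2.1) and (2.2). These nested compact sets have a common point. Lemma 3.1 applies to it with $D=D_0$. ∎

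## 4. Characterization of the error exponent of similar tests

### 4.1. On general sets $\Omega$

**Theorem 4.1.** *Let $\Omega$ be any nonempty set of signed measures of total mass one. For every p.m. $P$ and every $0<\alpha<1$,*
$$\lim_{n\to\infty}-\frac1n\log\beta_n(\alpha)=K(\widehat\Omega,P)\in[0,+\infty].$$

The tests come from the next Proposition. Theorem 4.1 uses only the case $r=0$.

**Proposition 4.2.** *Let $D>0$, $r\ge0$ and $M:=e^{\max(D,r)}$. Suppose that for each $\chi\in\mathcal C_M$ there are $N$ and a partition $\pi$ of $\mathcal X^N$ such that $(\chi_\pi,P_\pi)$ is not $(ND,Nr)$-confusable. Then, for $0<\alpha<1$,*
$$\liminf_{n\to\infty}-\frac1n\log\beta_n(\alpha e^{-nr})\ge D .$$

We use two classical facts.

*Types* (Csiszár and Körner, 2011, Chapter 2). The type of a word in $\{1,\dots,s\}^k$ is its empirical distribution. There are at most $c_k:=(k+1)^s$ types. For every type $t$ and every nonnegative vector $w$,
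$$c_k^{-1}e^{-kKL(t,w)}\le w^k\{\text{words of type }t\}\le e^{-kKL(t,w)}.\tag{4.1}$$

*Holomorphic functional calculus* (Shilov, Arens–Calderón and Waelbroeck; see Bourbaki, 1967, Chapter I, §4). Let $\xi_1,\dots,\xi_s$ belong to a commutative unital complex Banach algebra. Their joint spectrum $\sigma$ is the compact set of points $(\omega(\xi_j))_j$, where $\omega$ runs over the characters. For each open $U\supset\sigma$, there is a continuous unital homomorphism from the holomorphic functions on $U$ into the algebra that sends $z_j$ to $\xi_j$. In particular, there is a constant $C_U$ such that
$$\|G(\xi_1,\dots,\xi_s)\|\le C_U\sup_U|G|\quad\text{for all polynomials }G.\tag{4.2}$$

**Proof of Proposition 4.2.**

*Step 1: a single partition, observed with noise.* By Lemma 2.2(1) and compactness, finitely many pairs $(N_j,\pi_j)$ suffice in the hypothesis. Let $N$ be a common multiple of the $N_j$. Let $\pi=\{B_1,\dots,B_s\}$ be a partition of $\mathcal Y:=\mathcal X^N$ that refines all the product partitions $\pi_j^{N/N_j}$. Put $d:=ND$ and $\rho:=Nr$. By Lemma 2.2(2) and (3), no pair $(\chi_\pi,P_\pi)$ is $(d,\rho)$-confusable.

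These pairs form a compact set, disjoint from the closed set of confusable pairs. So there is an $s\times s$ stochastic matrix $T$, close to the identity and with *all entries positive*, such that, with $p:=P_\pi T$,
$$(\chi_\pi T,\,p)\text{ is not }(d,\rho)\text{-confusable, for any }\chi\in\mathcal C_M.\tag{4.3}$$
All coordinates of $p$ are positive. Put $\tau_j:=\sum_iT_{ij}\mathbf 1_{B_i}$. For a function $u$ on $\{1,\dots,s\}^k$ and $z\in\mathbb C^s$, write
$$u^\sharp:=\sum_{j_1,\dots,j_k}u(j_1,\dots,j_k)\,\tau_{j_1}\otimes\dots\otimes\tau_{j_k},\qquad\langle z^k,u\rangle:=\sum_{j_1,\dots,j_k}u(j_1,\dots,j_k)\,z_{j_1}\cdots z_{j_k}.$$
The map $u\mapsto u^\sharp$ is positive and preserves constants, and $\int u^\sharp\,dP^{Nk}=\langle p^k,u\rangle$.

*Step 2: an approximately similar test.* For $q,t\in\Delta$, define
$$A:=\{t\in\Delta:KL(t,p)\le d\},\qquad\delta(q):=\min_{t\in A}KL(t,q),\qquad\delta_\rho(q):=\min(\rho,\delta(q)),$$
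$$\psi(t):=\max\Big\{d-KL(t,p),\ \sup_{q\in\Delta}\big[\delta_\rho(q)-KL(t,q)\big]\Big\}.$$
The function $\delta$ is l.s.c. The supremum lies in $[\delta_\rho(t),\rho]$, and it is $0$ on $A$. Therefore $\psi=d-KL(\cdot,p)$ on $A$, $0\le\psi\le\rho$ off $A$, and $\psi(t)=\rho$ whenever $\delta(t)>\rho$.

Regard the following as functions of a word of length $k$, through its type:
$$m_k:=e^{-k\psi},\qquad u_k:=\begin{cases}(1-\alpha)m_k&\text{on }A,\\ 1-\alpha m_k&\text{off }A,\end{cases}\qquad b_k:=1-\alpha e^{-k\rho}-u_k .$$
The approximate test is $u_k^\sharp$, and $b_k^\sharp$ measures its failure to be similar. Since $m_k\le1$,
$$(1-\alpha)m_k\le u_k\le1-\alpha m_k.\tag{4.4}$$
So there is room for a correction that is small relative to $m_k^\sharp$. We also have
$$|b_k|\le1,\qquad0\le b_k\le m_k\ \text{ off }A,\qquad b_k=0\ \text{ on }\{\delta>\rho\}.\tag{4.5}$$

For $u\ge0$ on $\{1,\dots,s\}^k$, put
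$$L_k(u):=\max\Big\{e^{kd}\langle p^k,u\rangle,\ \sup_{q\in\Delta}e^{k\delta_\rho(q)}\langle q^k,u\rangle\Big\}.$$
These functionals are sublinear and unchanged by symmetrization of $u$. They satisfy $L_{k+k'}(u\otimes u')\le L_k(u)L_{k'}(u')$ and $L_k(1)\le M^{Nk}$. By (4.1) and the definition of $\psi$,
$$L_k(m_k)\le c_k,\qquad u\le c_kL_k(u)\,m_k\quad\text{for symmetric }u\ge0.\tag{4.6}$$

*Step 3: a Banach algebra.* Let $\mathcal A_0:=\mathbb C$, and let $\mathcal A_k$ be the space of bounded measurable complex functions on $\mathcal Y^k$ modulo $I_{Nk}$. A class $[f]\in\mathcal A_k$ is determined by the function $Q\mapsto\int f\,dQ^{Nk}$ on $\Omega$. Hence $[f][h]:=[f\otimes h]$ defines a *commutative* product on $\bigoplus_k\mathcal A_k$. Put
$$\|[f]\|:=\inf\{L_k(u):\ u\ge0,\ |h|\le u^\sharp\text{ for some }h\in[f]\}.$$
This is a submultiplicative seminorm, and $\|[f]\|\le M^{Nk}\sup|f|$. Averaging $h$ and $u$ over the permutations of the $k$ blocks and using (4.6), we get
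$$\|[f]\|<\varepsilon\ \Longrightarrow\ \text{some }h\in[f]\text{ satisfies }|h|\le\varepsilon c_k\,m_k^\sharp.\tag{4.7}$$
In particular, the seminorm is a norm. Let $\mathcal A$ be the completion of $\bigoplus_k\mathcal A_k$ for the sum of these norms. Let $\xi_j:=[\tau_j]\in\mathcal A_1$, and let $\sigma$ be the joint spectrum of $\xi_1,\dots,\xi_s$.

Fix a character $\omega$ of $\mathcal A$; it has norm one. Put
$$v_i:=\omega([\mathbf 1_{B_i}]),\qquad w:=vT=(\omega(\xi_j))_j,\qquad w^+:=|v|T,\qquad\zeta:=\sum_jw_j=\omega([\mathbf 1_{\mathcal Y}]).$$
The function $m_k^\sharp$ is constant on each cell $B_{i_1}\times\dots\times B_{i_k}$. On each cell, multiply it by a number of modulus one that makes $v_{i_1}\cdots v_{i_k}$ nonnegative. The resulting class has norm at most $L_k(m_k)$. Applying $\omega$ to it gives
$$\langle(w^+)^k,m_k\rangle\le c_k\quad\text{for all }k.\tag{4.8}$$

Suppose now that $|\zeta|\ge1$. For $f$ on $\mathcal X^n$ and $Nk\ge n$, regard $f\otimes1$ as a function on $\mathcal Y^k$ and set $\chi_n(f):=\zeta^{-k}\omega([f\otimes1])$. This does not depend on $k$. The sequence $\chi$ is multiplicative, $\chi_n(1)=1$, and $\chi_n$ vanishes on $I_n$. Moreover,
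$$|\chi_n(f)|^N=|\chi_{Nn}(f^{\otimes N})|\le M^{Nn}\sup|f|^N .$$
Thus $\chi\in\mathcal C_M$, and $\chi_\pi T=w/\zeta$. By (4.3),
$$|\zeta|\ge1\ \Longrightarrow\ (w/\zeta,p)\text{ is not }(d,\rho)\text{-confusable}.\tag{4.9}$$

*Step 4: the defect is small near the spectrum.* Let $G_k(z):=\langle z^k,b_k\rangle$. We claim that every $w\in\sigma$ has a neighborhood on which $G_k\to0$ uniformly, at an exponential rate. We keep the notation of Step 3.

*Case 1: the nonzero $v_i$ do not all have the same argument.* Since $T$ has positive entries, $|w_j|<w^+_j$ for all $j$. So for some $\theta<1$, the set $W:=\{z:|z_j|<\theta w_j^+\text{ for all }j\}$ is a neighborhood of $w$.

For rational $t\in\Delta$, apply (4.1) and (4.8), letting $k\to\infty$ along multiples of the denominator. This gives $KL(t,w^+)+\psi(t)\ge0$. The convex set $A$ contains a neighborhood of $p$ in $\Delta$, so its rational points are dense in it. By continuity,
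$$KL(t,w^+)+d-KL(t,p)\ge0\quad\text{for all }t\in A.\tag{4.10}$$
The convex set $E:=\{t\in\Delta:KL(t,w^+)<0\}$ therefore misses $\{t:KL(t,p)=d\}$. By connectedness, either $E\cap A=\emptyset$ or $E\subset A$.

Suppose $E\cap A=\emptyset$. Then each type in $A$ has $(w^+)^k$-mass at most one. By (4.5) and (4.8), $|G_k|\le2c_k\theta^k$ on $W$.

Suppose $E\subset A$. Then each type outside $A$ has $(w^+)^k$-mass at most one. By (4.8), $|\langle z^k,u_k\rangle|\le2c_k\theta^k$ on $W$. Since
$$G_k(z)=(1-\alpha e^{-k\rho})\Big(\sum_jz_j\Big)^k-\langle z^k,u_k\rangle,$$
it remains to show that $|\zeta|<1$. If not, (4.9) gives $K(w/\zeta,p)>d$. As $|w_j/\zeta|<w_j^+$ for all $j$, Lemma 2.3 yields $t$ with
$$KL(t,w^+)+\big(d-KL(t,p)\big)_+<0 .$$
This $t$ lies in $E\subset A$, which contradicts (4.10).

*Case 2: the nonzero $v_i$, if any, have the same argument.* Then $\sum_j|w_j|=|\zeta|$. If $|\zeta|<1$, the claim follows from $|b_k|\le1$.

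Assume $|\zeta|\ge1$. Then $q:=w/\zeta$ is a probability vector with positive coordinates, and $w^+=|\zeta|q$. By (4.9), $\delta(q)>\rho$. Hence $\delta>\rho$ on a neighborhood $V$ of $q$ in $\Delta$. On $V$ we have $m_k=e^{-k\rho}$, so (4.8) and the law of large numbers give $|\zeta|\le e^\rho$.

Choose $0<\eta<1$ such that $(1-\eta)q+\eta t\in V$ for all $t\in\Delta$. By the definition of $\psi$ and convexity,
$$\psi(t)\ge\rho-KL\big(t,(1-\eta)q+\eta t\big)\ge\rho-(1-\eta)KL(t,q).$$
Consequently, there is $\varepsilon>0$ such that $KL(t,q)+\psi(t)\ge\rho+\varepsilon$ off $V$, and $KL(t,q)\ge\delta(q)\ge\rho+\varepsilon$ on $A$. Since $b_k=0$ on $V$, (4.1) and (4.5) give
$$\langle q^k,|b_k|\rangle\le c_ke^{-k(\rho+\varepsilon)} .$$
So $|G_k|\le c_ke^{-k\varepsilon/2}$ on the neighborhood $\{z:|z_j|<e^{\rho+\varepsilon/2}q_j\text{ for all }j\}$ of $w$. The claim is proved.

*Step 5: the correction.* By compactness, $G_k\to0$ uniformly and exponentially fast on a neighborhood of $\sigma$. Since $G_k(\xi_1,\dots,\xi_s)=[b_k^\sharp]$, inequality (4.2) shows that $\|[b_k^\sharp]\|\to0$ exponentially fast. By (4.7), for large $k$ there is $h_k\in[b_k^\sharp]$ with
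$$|h_k|\le\min(\alpha,1-\alpha)\,m_k^\sharp .$$
The measures in $\Omega$ are real, so we may replace $h_k$ by its real part. Put $f_k:=u_k^\sharp+h_k$. By (4.4), $0\le f_k\le1$. For every $Q\in\Omega$,
$$\int f_k\,dQ^{Nk}=\int(u_k+b_k)^\sharp\,dQ^{Nk}=1-\alpha e^{-k\rho}.$$
By (4.1), each type contributes at most $e^{-kd}$ to $\langle p^k,u_k\rangle$, and likewise to $\langle p^k,m_k\rangle$. Hence
$$\int f_k\,dP^{Nk}\le2c_ke^{-NkD}.$$
For $n=Nk+i$ with $0\le i<N$, discard $i$ observations and apply this construction with $\alpha e^{-ir}$ in place of $\alpha$. ∎

**Proof of Theorem 4.1.** Let $f$ be similar of level $\alpha$, and let $Q\in\widehat\Omega$. Since $f-(1-\alpha)\in I_n$, we have $\int f\,dQ^n=1-\alpha$. Hölder's inequality and $0\le f\le1$ give
$$\int f\,dP^n\ge(1-\alpha)^{\gamma/(\gamma-1)}e^{-nD_\gamma(Q,P)},\qquad1<\gamma\le\infty.\tag{4.11}$$
If $Q$ is any p.m. with $KL(Q,P)<\infty$, the law of large numbers for $\log(dQ/dP)$ gives, for each $\varepsilon>0$ and uniformly over all tests,
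$$\int f\,dP^n\ge e^{-n(KL(Q,P)+\varepsilon)}\Big(\int f\,dQ^n-o(1)\Big).\tag{4.12}$$
Together, these show that $\limsup-n^{-1}\log\beta_n(\alpha)\le K(\widehat\Omega,P)$.

The reverse inequality is trivial if $K(\widehat\Omega,P)=0$. Otherwise, let $0<D<K(\widehat\Omega,P)$. By Lemma 3.1, the hypothesis of Proposition 4.2 holds with $r=0$. Hence $\liminf-n^{-1}\log\beta_n(\alpha)\ge D$. Let $D$ increase to $K(\widehat\Omega,P)$. ∎

### 4.2. First consequences

**Corollary 4.3.** *Let $\Omega\subset\mathcal M^1$. If $|Q|/\|Q\|\in\Omega$ for all $Q\in\widehat\Omega$, then the exponent of similar tests is $KL(\Omega,P)$ for every $P$.*

**Proof of Corollary 4.3.** Use Theorem 4.1, inequality (2.1), and $\Omega\subset\widehat\Omega$. ∎

This applies to invariance under a group of measurable bijections, and to independence of two coordinates. Indeed, the defining equations have degree one and two respectively, so they pass to the hull, and both properties pass from $Q$ to $|Q|$. Signed measures therefore play no role in these classical problems.

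Broniatowski and Keziou extend $KL$ by $+\infty$ to measures with a negative part. The next result shows that $K$ is the opposite extreme. Extremal extensions are studied in a general framework by Gour and Tomamichel (2020).

**Corollary 4.4.** *Among the extensions of $KL$ to signed measures of total mass one that satisfy (2.2) on all measurable spaces, $K$ is the smallest.*

**Proof of Corollary 4.4.** Let $K'$ be such an extension, and take $\Omega=\{Q\}$, so that $\widehat\Omega=\{Q\}$. A similar test with type II error $\beta$ is a kernel sending $Q^n$ to $(1-\alpha,\alpha)$ and $P^n$ to $(\beta,1-\beta)$. Hence
$$nK'(Q,P)\ge(1-\alpha)\log\frac1{\beta_n(\alpha)}-\log2 .$$
Divide by $n$, apply Theorem 4.1, and let $\alpha\to0$. ∎

**Example 4.5.** For nonlinear hypotheses, complex measures cannot be omitted. Let $P$ be uniform on three points, and write $Q=(\frac13+x,\frac13+y,\frac13-x-y)$. Let $\Omega$ be the set of p.m.'s on the irreducible curve
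$$y^2=10x^3-x^2-\varepsilon^2 .$$
For small $\varepsilon>0$, $\Omega$ contains an arc, so $\widehat\Omega$ is the whole complex curve. Its real points have $x>1/10$. The sets $\{K(\cdot,P)\le D\}$ are compact and shrink to $\{P\}$ as $D\downarrow0$. So $K(\cdot,P)$ is bounded below on the real points by a positive constant independent of $\varepsilon$. Yet the point $(x,y)=(0,i\varepsilon)$ gives $K(\widehat\Omega,P)\le\frac12\log(1+9\varepsilon^2)$.

## 5. Applications to sets defined by linear constraints

Let $g_1,\dots,g_l$ be bounded and measurable. We use the constraint qualification
$$\Big\{\int g\,dR:\ R\in\mathcal M^1,\ R\ll P,\ dR/dP\text{ bounded}\Big\}\text{ contains a neighborhood of }0.\tag{5.1}$$
Under (5.1), $\lambda\mapsto\int e^{\lambda^Tg}\,dP$ is coercive, so it has a minimizer $\lambda^*$. The p.m. $Q^*$ with density proportional to $e^{\lambda^{*T}g}$ belongs to $\Omega_g$ and is the $KL$-projection of $P$, with
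$$KL(\Omega_g,P)=KL(Q^*,P)=-\log\int e^{\lambda^{*T}g}\,dP .$$

**Theorem 5.1.** *Let $\Omega=\Omega_g$ and assume (5.1). For $0<\alpha<1$,*
$$\lim_{n\to\infty}-\frac1n\log\beta_n(\alpha)=K(M_g,P)=\inf_{1<\gamma\le\infty}D_\gamma(M_g,P)=-\log\ \sup_{\nu\ge1}\ \inf_{\lambda\in\mathbb R^l}\int|1+\lambda^Tg|^\nu\,dP .$$

For finite $\gamma$, minimizing $D_\gamma$ on $M_g$ is the problem of Broniatowski and Keziou for the convex function $\varphi(x)=(|x|^\gamma-\gamma x+\gamma-1)/(\gamma(\gamma-1))$. The case $\gamma=2$ is their signed $\chi^2$-projection.

**Proof of Theorem 5.1.** Let $Q\in M_g$ have negative part $Q^-$. By (5.1), there is a finite measure $\mu\ge Q^-$, of mass $c>0$, with $\int g\,d\mu=0$. Then $Q_0:=\mu/c$ and $Q_1:=(Q+\mu)/(1+c)$ belong to $\Omega_g$, and $Q=Q_0+(1+c)(Q_1-Q_0)$. For $f\in I_n$, the polynomial $t\mapsto\int f\,d(Q_0+t(Q_1-Q_0))^n$ vanishes on $[0,1]$, hence everywhere. So $M_g\subset\widehat\Omega$.

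Conversely, every $Q\in\widehat\Omega$ satisfies $\int g\,dQ=0$. If $K(Q,P)<\infty$, then $\operatorname{Re}Q\in M_g$ and $K(\operatorname{Re}Q,P)\le K(Q,P)$. Thus $K(\widehat\Omega,P)=K(M_g,P)$, and Theorem 4.1 gives the first equality.

The density of $Q^*$ is bounded, so $D_\gamma(Q^*,P)\to KL(\Omega_g,P)$ as $\gamma\downarrow1$. With the definition of $K$, this gives the second equality.

Let $\nu\in[1,\infty)$ be the exponent conjugate to $\gamma$. By the Hahn–Banach theorem,
$$\inf_\lambda\|1+\lambda^Tg\|_\nu=\max\Big\{\int q\,dP:\ \|q\|_\gamma\le1,\ \int gq\,dP=0\Big\}=\Big(\inf_{Q\in M_g}\Big\|\frac{dQ}{dP}\Big\|_\gamma\Big)^{-1}.$$
Raising to the power $\nu$ gives the third equality. ∎

**Corollary 5.2.** *If $\lambda^{*T}g\ge-1$ ($P$-a.e.), then similar tests attain the exponent $KL(\Omega_g,P)$.*

**Proof of Corollary 5.2.** For $\nu\ge1$, we have $|1+\lambda^{*T}g/\nu|^\nu\le e^{\lambda^{*T}g}$. Apply Theorem 5.1. ∎

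Thus exactness costs nothing in the exponent when $\lambda^*$ is small. It can cost a great deal for distant alternatives.

**Example 5.3.** Let $P$ be uniform on $\mathcal X=[0,1]$ and $g(x)=x-m$, with $0<m<1/2$. Broniatowski and Keziou use the case $m=1/4$ to motivate signed measures. Put
$$c:=m+\sqrt{m^2-m+\tfrac12},\qquad L:=\frac1{2c-1}<1+\sqrt2 .$$
The density equal to $L$ on $[0,c]$ and to $-L$ on $(c,1]$ defines an element of $M_g$. By (4.11) with $\gamma=\infty$,
$$\beta_n(\alpha)\ge(1-\alpha)(\sqrt2-1)^n\quad\text{for all }n\text{ and all }m .$$
On the other hand, the choice $\lambda=-1/m$ gives $KL(\Omega_g,P)\ge\log(1/m)-1$. So the ratio of the similar exponent to the classical one tends to $0$ with $m$. The same lower bound holds for tests that are unbiased against all p.m.'s outside $\Omega_g$, since such tests are similar by continuity of the power function.

We finally let the level tend to zero. For $r\ge0$, define Hoeffding's exponent for the p.m.'s of the hull:
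$$H(r):=\inf\big\{KL(R,P):\ R\in\mathcal M^1,\ Q\in\widehat\Omega\cap\mathcal M^1,\ KL(R,Q)\le r\big\}.$$
For $\Omega=\Omega_g$, we have $\widehat\Omega\cap\mathcal M^1=\Omega_g$.

**Theorem 5.4.** *Assume one of the following:*

- *(a) $\Omega=\Omega_g$, with $g$ bounded and (5.1) satisfied;*
- *(b) $\mathcal X$ is finite, $P$ charges every point, and $\Omega$ is arbitrary.*

*Then, for all $r>0$ and $0<\alpha<1$,*
$$\lim_{n\to\infty}-\frac1n\log\beta_n(\alpha e^{-nr})=\min\big\{H(r),\,K(\widehat\Omega,P)\big\}.$$

**Proof of Theorem 5.4.** First, $H(r)$ is unchanged if we require $KL(R,Q)<r$. In case (a), this holds because $H$ is finite and convex on $[0,\infty)$, hence continuous on $(0,\infty)$. In case (b), move $R$ slightly towards $Q$.

Let $f_n$ be similar of level $\alpha e^{-nr}$. By (4.11) and (4.12), its exponent is at most $K(\widehat\Omega,P)$. Now take $Q\in\widehat\Omega\cap\mathcal M^1$ and $R$ with $KL(R,Q)<r$ and $KL(R,P)<\infty$. Inequality (4.12), applied to the pair $(R,Q)$ and to $1-f_n$, shows that $\int f_n\,dR^n\to1$. Applied to $(R,P)$ and $f_n$, it bounds the exponent by $KL(R,P)$. This proves the upper bound.

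For the lower bound, let $0<D<\min\{H(r),K(\widehat\Omega,P)\}$. We verify the hypothesis of Proposition 4.2 with $N=1$. Suppose, on the contrary, that some $\chi\in\mathcal C_M$ makes $(\chi_\pi,P_\pi)$ $(D,r)$-confusable for every partition $\pi$ of $\mathcal X$.

In case (b), multiplicativity shows that $\chi_n=Q^n$ for some $Q\in\widehat\Omega$. The partition into points gives $K(\widehat\Omega,P)\le D$ or $H(r)\le D$, a contradiction.

In case (a), condition (i) of Definition 2.1 cannot hold for all $\pi$. Otherwise, by Lemma 2.4, the real part of $\chi_1$ would be an element of $M_g$ with divergence at most $D$. By (2.2), condition (ii) therefore holds for all sufficiently fine $\pi$. Choose such a partition $\{B_1,\dots,B_s\}$ on whose cells each $g_j$ oscillates by at most $\varepsilon$, and let $t$ be given by (ii). Let $P_i:=P(\cdot\,|B_i)$ if $P(B_i)>0$, and let $P_i$ be a point mass in $B_i$ otherwise. The p.m.'s
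$$R:=\sum_it_iP_i,\qquad Q':=\sum_i\chi_1(\mathbf 1_{B_i})P_i$$
satisfy $KL(R,P)\le D$ and $KL(R,Q')\le r$. Since $\chi_1(g_j)=0$, we also have $|\int g_j\,dQ'|\le M\varepsilon$.

By (5.1), there are a p.m. $R'$ and a number $\eta=O(\varepsilon)$ such that $Q:=(1-\eta)Q'+\eta R'$ belongs to $\Omega_g$. Then $KL(R,Q)\le r-\log(1-\eta)$. Letting $\varepsilon\to0$ and using the continuity of $H$, we get $H(r)\le D$, a contradiction. ∎

**Remark 5.5.** In case (a), $H(r)$ bounds the exponent of every test of level at most $\alpha e^{-nr}$, similar or not. The only effect of exactness is to truncate this curve at the height $K(M_g,P)$, the divergence between $P$ and the set of signed measures satisfying the constraints. By Theorem 3.2, this height is positive whenever $P\notin\Omega_g$.
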